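# Globally Convergent Online Robust PCA in Linear Memory: Dimension-Free Rates and a Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Robust PCA (OR-PCA), introduced by Feng, Xu and Yan, seeks a $p\times r$ basis minimizing a robust expected cost while storing $O(pr)$ numbers. Their main theorem asserts global convergence, without a rate, when the observations are bounded and the iterates have full rank. We show that their recursion can miss the optimum under these conditions, and we give an algorithm that reaches it with the same memory. For every initialization and every distribution with a finite second moment, its excess cost is $O(\log\log t/\sqrt{\log t})$ almost surely. Its finite-sample bounds have no explicit dependence on $p$, and they become polynomial in the accuracy when $p$ is large. We also prove that a logarithmic rate cannot be avoided: with $O(pr)$ words of logarithmic length and fixed $r$, every algorithm has worst-case relative error $\Omega((\log t)^{-3/2})$, whatever its running time.

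## 1 Introduction

Principal Component Pursuit (PCP) [2] splits a data matrix into low-rank and sparse parts, and its usual solvers keep the whole matrix in memory. Feng, Xu and Yan [1] factorized the nuclear norm in PCP and obtained a stochastic problem over a basis $L\in\mathbb R^{p\times r}$. Their Theorem 1 states that an alternating online method converges to the global optimum of this problem.

That statement leaves three difficulties. It assumes a property of the algorithm's own iterates, and it gives no rate. It also fails on a two-point distribution (Section 3.2), because the problem is a nonconvex subspace fit under the entrywise Huber loss.

In this paper we keep the objective, the number of columns and the memory budget of [1], and we prove global convergence for a different algorithm. Boundedness and the full-rank hypothesis are removed. For fixed rank, confidence and signal-to-residual ratio, the results are as follows.

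- Relative accuracy $\varepsilon$ is reached after $\exp(\tilde O(\varepsilon^{-2}))$ samples in every dimension. The memory does not depend on $\varepsilon$, and a single run converges to the optimum.
- If $p$ is at least of order $\varepsilon^{-13}$, then $O(\varepsilon^{-10})$ samples suffice, still with $O(pr)$ memory.
- If $p$ is of order $\varepsilon^{-2/3}$, every algorithm with $o(p^2)$ bits of memory needs $\exp(\Omega(\varepsilon^{-2/3}))$ samples. Batch minimization needs only polynomially many.

The main idea is a change of coordinates. However poor the current basis is, a nearly optimal basis lies in a bounded box around it, in coordinates that can be measured from the stream. A few rows of that basis determine good coefficients for the samples, and given the coefficients, the basis update is convex. The nonconvex search therefore involves a number of rows that does not grow with $p$.

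## 2 Related Work

The analysis in [1] follows online dictionary learning [3]. Later work on this framework establishes stationarity [4, 5] and rates of approach to stationarity [6]. Mardani et al. [7] obtain global optimality conditionally on a spectral bound for the residuals of their iterates. Complete recovery guarantees for online robust PCA [8, 9] use incoherence, sparse corruption and an initial subspace estimate. Cai et al. [10] prove global convergence of a batch subgradient method for a symmetric rank-one model. None of these results gives the global optimum for a general distribution.

The closest work in technique concerns entrywise low-rank approximation. The $\ell_1$ problem is NP-hard [11]. The streaming algorithms of [12] lose a factor polynomial in the rank and in logarithms of the dimensions. Offline approximation schemes for several entrywise norms appear in [13, 14, 15], and we borrow from [13, 14] the idea of guessing a sketch of an optimal factor. These schemes have access to the whole matrix and treat one fixed accuracy. Our question is what a single pass can achieve when the memory stays at $O(pr)$ as the error tends to zero.

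Enumerating labels on one sample and scoring them on another comes from dense constraint satisfaction [16, 17]. We also use sampling by residuals and row norms [18], Lewis weights [19], Cauchy embeddings [20] and the direct rotation between subspaces [21]. Our lower bound is a reduction from Raz's theorem on parity learning [22], with a periodic hidden direction reminiscent of [23]. Memory–sample tradeoffs for regression were proved in [24]. We know of no earlier superpolynomial one for the OR-PCA objective.

## 3 Problem Formulation

### 3.1 Notation

The samples are independent copies of $z\in\mathbb R^p$ with $\mathbb E\|z\|^2<\infty$. We fix $1\le r\le p$ and $\lambda_1,\lambda_2>0$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The $i$-th row of a matrix $U$ is $u_i\in\mathbb R^r$.

We write $X\lesssim Y$ if $X\le Cr^CY$ for an absolute constant $C$, and $O_r(Y)$ for a quantity whose absolute value is $\lesssim Y$. Ties between minimizers are broken by a fixed measurable rule. As in [1], upper bounds on memory count real numbers.

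### 3.2 Objective Function Formulation

Problem (5) of [1] is to minimize, over $L\in\mathbb R^{p\times r}$,

$$f(L)=\mathbb E\min_{a,e}\Big\{\tfrac12\|z-La-e\|^2+\tfrac{\lambda_1}{2}\|a\|^2+\lambda_2\|e\|_1\Big\}.\tag{1}$$

Let $f^*=\inf f$. Put $h(x)=|x|$ for $|x|\ge\lambda_2$, and $h(x)=(x^2+\lambda_2^2)/(2\lambda_2)$ otherwise. This shifted Huber function is convex and 1-Lipschitz, and

$$\max(|x|,\lambda_2/2)\le h(x)\le|x|+\lambda_2/2.$$

Define

$$H(x)=\sum_i h(x_i),\qquad \Phi(L)=\mathbb E\min_aH(z-La),\qquad \Phi^*=\inf_L\Phi(L).$$

The value $\Phi(L)$ depends only on the span of $L$. We call $L$ **$\varepsilon$-optimal** if $\Phi(L)\le(1+\varepsilon)\Phi^*$. Our sample bounds depend on the distribution only through the ratio

$$\kappa=B/\Phi^*\ge1,\qquad\text{where } B=\sum_i\big(\mathbb E\,h(z_i)^2\big)^{1/2}.$$

For the tuning $\lambda_2=1/\sqrt p$ used in [1], we have $p\lambda_2^2=1$ and $\kappa\le1+2(\mathbb E\|z\|^2)^{1/2}$.

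Call $U\in\mathbb R^{p\times r}$ **conditioned** if

$$\|\theta\|\le\|U\theta\|_1\ \text{ for all }\theta,\qquad \sum_i\|u_i\|\le2r.\tag{2}$$

A conditioned basis of any $r$-dimensional subspace can be computed in $O(pr)$ memory (Fact 1 in the supplementary material).

**Proposition 1.** *The function $\Phi$ is continuous on the set of $r$-dimensional subspaces and attains $\Phi^*$ there. Moreover, $\lambda_2\Phi^*=f^*+p\lambda_2^2/2$. For all $L$, all conditioned $U$ and all $t>0$,*

$$f(L)-f^*\ge\lambda_2(\Phi(L)-\Phi^*),\qquad f(tU)-f^*\le\lambda_2(\Phi(U)-\Phi^*)+\frac{2\lambda_1B^2}{t^2}.\tag{3}$$

*Unless $z=0$ almost surely, $f$ has no minimizer.*

Convergence to the optimum must therefore be read as $f(L_t)\to f^*$, or as convergence of the span to the set of optimal subspaces. The recursion of [1] guarantees neither.

**Example.** Let $p=2$, $r=1$ and $0<\beta<1$. Take $z=(\beta\lambda_2,0)^T$ with probability $1-\beta$, and $z=(0,\lambda_2)^T$ otherwise. Start Algorithm 1 of [1] at any $L_0$ with nonzero first entry.

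Ridge residuals have norm at most $\|z\|\le\lambda_2$, so every estimated noise vector is zero. For samples $z^{(1)},z^{(2)},\dots$ the recursion becomes

$$a_t=\frac{\langle L_{t-1},z^{(t)}\rangle}{\|L_{t-1}\|^2+\lambda_1},\qquad L_t=\frac{\sum_{s\le t}a_sz^{(s)}}{\sum_{s\le t}a_s^2+\lambda_1}.$$

With probability $1-\beta$ the first sample lies on the first axis. By induction, every $L_t$ with $t\ge1$ is then a nonzero vector on that axis. The data are bounded and the iterates have full rank, yet $f(L_t)\ge\beta\lambda_2^2/2$ and $f^*\le\beta^2\lambda_2^2/2$. One gap in the proof in [1] is that the condition $\|W\|_2\le1$ in equation (8.7) of its supplement is never verified.

## 4 Stochastic Optimization Algorithm with Global Convergence

The algorithm runs in epochs and holds a conditioned basis $U$. For a sample $z$, let

$$b=\arg\min_aH(z-Ua),\qquad y=z-Ub.$$

Each epoch has an integer level $k\ge1$. It first computes positive row probabilities $q_i$ and an invertible $r\times r$ matrix $G$. Put $\rho=H(y)+\|Gb\|$.

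We describe a candidate row as $u_i+q_iG^Tw$ and call $w$ its *label*. We describe candidate coefficients as $b+\rho d$. The normalized change in the cost of entry $i$ is

$$\varphi_i(z;w,d)=\frac{h\big(z_i-\langle u_i+q_iG^Tw,\ b+\rho d\rangle\big)-h(y_i)}{q_i\rho}.\tag{4}$$

Let $R$ and $K$ be sufficiently large integers of the form $Cr^C$, fixed in the proofs of Lemmas 2 and 3. Set

$$\mathcal W=k^{-1}\mathbb Z^r\cap[-R,R]^r,\qquad m=\lceil Kk^2\log(2k)\rceil,\qquad M=\lceil k^6\log^2(2k)\rceil.$$

Given row indices $i_1,\dots,i_m$, a *guess* is a map $g:\{i_1,\dots,i_m\}\to\mathcal W$. It projects a sample through the convex program

$$d_g(z)=\arg\min_{\|d\|\le k}\ \frac1m\sum_{l=1}^m\varphi_{i_l}(z;g(i_l),d)+\frac{\|d\|}{k}.\tag{5}$$

---

**Algorithm 1** Globally Convergent OR-PCA

**Input:** any conditioned $U$ and, optionally, a screening level $k_0$.

**For** $j=1,2,\dots$, set $n=j^4$. If $k_0$ is given, then with probability $1/2$ the epoch is *screened* and $k=k_0$. In all other cases the epoch is *blind*, and level $k$ is drawn with probability $2^{-k}$. Each batch below consists of $n$ new samples, read one at a time.

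1. **Measure the scales.** On a batch, let $c_i$ be the average of $h(y_i)$ and let $b_1,\dots,b_n$ be the coefficients. Set
$$N=\sum_ic_i,\qquad q_i=\frac{c_i}{2N}+\frac{\|u_i\|}{2\sum_l\|u_l\|},\qquad S=\frac1n\sum_sb_s\gamma_s^T+N\Xi,\qquad G=NS^{-1}.$$
Here $\gamma_s\in\mathbb R^r$ and $\Xi\in\mathbb R^{r\times r}$ have independent standard Cauchy entries.
2. **Sample rows.** Draw $i_1,\dots,i_m$ independently from $q$ and store their multiplicities.
3. **Choose a guess $g$.** Choose it uniformly in a blind epoch, and by Algorithm 2 in a screened epoch.
4. **Update the basis.** Start from $w_1=\dots=w_p=0$. For each sample of a batch, put $a=b+\rho d_g(z)$ and, for all $i$,
$$w_i\leftarrow\operatorname{Proj}_{[-R,R]^r}\Big(w_i+\frac{h'(z_i-\langle u_i+q_iG^Tw_i,a\rangle)}{N\sqrt n}\,Ga\Big).$$
Let $\bar w_i$ average the $n$ iterates at which gradients were evaluated. Let $L'$ have rows $u_i+q_iG^T\bar w_i$.
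5. **Test.** Compute a conditioned $U'$ whose span contains that of $L'$. Estimate $\Phi(U)$ and $\Phi(U')$ by averages over a batch, and keep the basis with the smaller estimate.

**Output at time $t$:** $L_t=tU$.

---

**Algorithm 2** Screening

1. Draw test rows $i'_1,\dots,i'_M$ independently from $q$.
2. Read a batch, and let $\bar\rho$ be its average of $\rho$. With $M$ independent weighted reservoirs, select samples $\tilde z_1,\dots,\tilde z_M$ from it with probabilities proportional to $\rho$. For each one, store only $b$, $\rho$ and its entries in the $m+M$ chosen rows.
3. Enumerate the guesses and return one minimizing $\sum_l\hat\psi_{i'_l}(g)$, where
$$\hat\psi_i(g)=\min_{w\in\mathcal W}\frac{\bar\rho}{M}\sum_{s=1}^M\varphi_i(\tilde z_s;w,d_g(\tilde z_s)).$$

---

A blind epoch stores $O(pr)$ numbers at every level, since a guess labels at most $p$ distinct rows. Each sample costs at most two convex programs in $r$ variables and $O(pr)$ further operations.

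Screening stores $O(M(M+m+r))=O_r(k_0^{13})$ additional numbers. It enumerates at most $|\mathcal W|^m$ guesses, a bound independent of $p$.

Our main result is the following.

**Theorem 1.** *There is $A=Cr^C$, with $C$ absolute, such that the following holds for every distribution with $\mathbb E\|z\|^2<\infty$, every initial basis and all $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge T$, the output $L_t\in\mathbb R^{p\times r}$ is $\varepsilon$-optimal and*

$$f(L_t)-f^*\le\varepsilon\Big(f^*+\frac{p\lambda_2^2}{2}\Big)+\frac{2\lambda_1B^2}{t^2}.$$

*The time $T$ can be chosen as follows.*

*(a) With or without screening,*
$$T=(\kappa/\delta)^5\exp\big(A\varepsilon^{-2}\log^2(2/\varepsilon)\big).$$
*Without screening, the algorithm stores $O(pr)$ numbers and needs no knowledge of $\varepsilon$, $\delta$ or $\kappa$.*

*(b) With a screening level $k_0\le A/\varepsilon$ depending only on $r$ and $\varepsilon$,*
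$$T=A(\kappa/\delta)^5\varepsilon^{-10}.$$
*The memory is then $O(pr)+A\varepsilon^{-13}$.*

*In both cases, almost surely, $f(L_t)-f^*=O(\log\log t/\sqrt{\log t})$ and the span of $L_t$ converges to the set of optimal subspaces.*

## 5 Proof Sketch

The argument has four steps. (I) The measured scales are accurate. (II) At those scales, a nearly optimal basis has bounded labels. (III) One of the guesses gives nearly optimal coefficients, and screening finds such a guess. (IV) Each epoch therefore contracts the excess cost with a probability independent of $p$. Full proofs are in the supplementary material.

Fix an epoch, its type, its level $k$ and its starting basis $U$. Write $\Phi_0=\Phi(U)$, and assume throughout this section that

$$j\ge13\,rk^2\kappa.\tag{6}$$

The relevant geometry is given by the norm $\nu(\theta)=\mathbb E|\langle\theta,b\rangle|+N\|\theta\|_1$.

**Lemma 1** (Scales). *With probability at least $1/2$, Step 1 satisfies:*

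1. *$\sum_i|c_i-\mathbb Eh(y_i)|\le\Phi_0/(2k)$, and hence $\Phi_0/2\le N\le3\Phi_0/2$;*
2. *$\|G\|\lesssim1$ and $\mathbb E\|Gb\|\lesssim N$;*
3. *$N\|G^{-T}\theta\|\lesssim\nu(\theta)$ for all $\theta$.*

The next three lemmas are conditional on any such outcome of Step 1. The first of them requires no closeness between $U$ and an optimal subspace.

**Lemma 2** (Localization). *There are labels $w_1^*,\dots,w_p^*\in\mathcal W$ and a random vector $d^*$, jointly distributed with $z$, such that $\|d^*\|\le k$, $\mathbb E[\rho\|d^*\|]\lesssim N$ and*

$$\Phi_0+\mathbb E\Big[\rho\sum_iq_i\varphi_i(z;w_i^*,d^*)\Big]\le\Phi^*+O_r(N/k).$$

The best cost attainable with labels in $\mathcal W$ and the coefficients of a guess $g$ is

$$\Psi(g)=\Phi_0+\sum_iq_i\psi_i(g),\qquad \psi_i(g)=\min_{w\in\mathcal W}\mathbb E[\rho\,\varphi_i(z;w,d_g(z))].$$

**Lemma 3** (A good guess exists). *Averaging over Step 2, $\mathbb E\min_g\Psi(g)\le\Phi^*+O_r(N/k)$.*

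**Lemma 4** (Screening). *For every outcome of Step 2, the guess $\hat g$ returned by Algorithm 2 satisfies $\mathbb E\Psi(\hat g)\le\min_g\Psi(g)+O_r(N/k)$.*

Together with the convexity of Step 4, these lemmas give the progress of one epoch.

**Lemma 5** (Contraction). *There is $A_0\lesssim1$ such that*

$$\Phi(L')\le\Phi^*+\frac{A_0}{k}\Phi(U)$$

*with probability at least $1/4$ in a screened epoch, and at least $|\mathcal W|^{-m}/4$ in a blind epoch.*

The errors of the tests in Step 5 are summable, so unsuccessful epochs undo little of this progress. Theorem 1 follows.

## 6 A Memory Lower Bound

Here an algorithm may be randomized and may use unlimited computation. Only the number of bits it retains between samples is restricted. Its output is a possibly randomized function of its final state.

**Theorem 2.** *There are absolute constants $\alpha>0$ and $D_0$ with the following property. Let $D\ge D_0$ be even, $r\ge1$, $p\ge D+r-1$ and $\lambda_1,\lambda_2>0$. Suppose an algorithm retains at most $D^2/25$ bits, reads at most $2^{\alpha D}$ samples and outputs $L\in\mathbb R^{p\times r}$. Then there is a finitely supported distribution with $\kappa\le9r^2$ for which*

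$$\Pr\big[L\text{ is }\alpha D^{-3/2}\text{-optimal}\big]\le2^{-\alpha D}.$$

By (3), the same bound holds for the event $f(L)-f^*\le\alpha D^{-3/2}(f^*+p\lambda_2^2/2)$.

Fix $r$, and consider algorithms with $O(pr)$ words of $O(\log(pt))$ bits. Take $D$ to be a sufficiently large multiple of $\log t$, and $p=D+r-1$. The worst-case relative error at time $t$ is then $\Omega((\log t)^{-3/2})$. For such algorithms, the logarithmic rate in Theorem 1(a) cannot be replaced by any power of $t$.

A restriction on the dimension is also needed for polynomial sample complexity in linear memory. With $p^{1+o(1)}$ bits, taking $D=p^{1/2+o(1)}$ shows that accuracy $p^{-3/4-o(1)}$ requires $2^{\Omega(\sqrt p)}$ samples.

These are consequences of limited memory. On the same distributions, batch minimization of the empirical version of $\Phi$ needs only $\mathrm{poly}(p)$ samples, by Hoeffding's inequality on a net of subspaces and the Lipschitz bound in Section A.

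## 7 Conclusions

The expected cost of OR-PCA can be minimized globally with $r$ columns and $O(pr)$ memory, assuming only a finite second moment. Theorems 1 and 2 give logarithmic upper and lower bounds on the dimension-free rate, with exponents $1/2$ and $3/2$. Closing this gap remains open.

The algorithm is theoretical: its constants are large, and screening takes time exponential in $\mathrm{poly}(r/\varepsilon)$. The upper bounds use exact arithmetic while the lower bound counts bits, and we have not included a rounding analysis. As in problem (5) of [1], the parameter $\lambda_1$ does not grow with the number of samples.

# Supplementary Material

The standard results cited as Facts 1–5 are stated in Section I.

## A Proof of Proposition 1

Minkowski's inequality gives $\mathbb EH(z)^2\le B^2$. If $x$ minimizes $H(z-x)$ over a subspace, then $\|x\|_1\le\|z\|_1+H(z-x)\le2H(z)$. For a conditioned basis this yields

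$$H(y)\le H(z),\qquad\|b\|\le2H(z).\tag{7}$$

Let $P,P'$ be the orthogonal projectors onto two subspaces. Replacing a minimizer $x=Px$ by $P'x$ shows that the two minima of $H(z-\cdot)$ differ by at most $2\sqrt p\,H(z)\|P-P'\|$. Hence $\Phi$ is continuous. Enlarging a subspace cannot increase $\Phi$, so by compactness $\Phi^*$ is attained in dimension $r$.

Minimizing over $e$ in (1) gives

$$f(L)=\mathbb E\min_a\big\{\lambda_2H(z-La)+\tfrac{\lambda_1}2\|a\|^2\big\}-p\lambda_2^2/2.$$

Dropping the ridge term shows $f(L)\ge\lambda_2\Phi(L)-p\lambda_2^2/2$. Choosing $a=b/t$ and using (7) shows

$$f(tU)\le\lambda_2\Phi(U)-p\lambda_2^2/2+2\lambda_1B^2/t^2.$$

These two bounds prove the formula for $f^*$, and then (3).

If $L$ minimized $f$, comparison with $2L$ would force the optimal coefficients to vanish almost surely. Then $f^*=f(0)$, that is, $\Phi^*=\Phi(0)$. But if $\Pr[z_i\ne0]>0$, any subspace containing the $i$-th axis has cost below $\Phi(0)$. ∎

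## B Proof of Lemma 1

We have $h(y_i)\le h(z_i)+\|u_i\|\|b\|$. By (2) and (7), $\sum_i(\mathbb Eh(y_i)^2)^{1/2}\le5rB$. Therefore

$$\mathbb E\sum_i|c_i-\mathbb Eh(y_i)|\le5rB/\sqrt n.$$

By Fact 3(b) and (7),

$$\mathbb E\sup_{\|\theta\|\le1}\Big|\frac1n\sum_s|\langle\theta,b_s\rangle|-\mathbb E|\langle\theta,b\rangle|\Big|\le8B/\sqrt n.$$

Since $B\le\kappa\Phi_0$, Markov's inequality shows that the sum is at most $\Phi_0/(2k)$ and the supremum is at most $\Phi_0/4$, except with probability $(10rk+32)\kappa/\sqrt n$. By (6) this is at most $1/4$. Fix such a batch. Claim 1 holds.

Put $\hat\nu(\theta)=\frac1n\sum_s|\langle\theta,b_s\rangle|+N\|\theta\|_1$. Then $|\hat\nu(\theta)-\nu(\theta)|\le\frac N2\|\theta\|_1$, so each of the two norms is at most $3/2$ times the other.

The columns $S_1,\dots,S_r$ of $S$ are independent and have densities, so $S$ is invertible almost surely. For $\theta\neq0$, the variable $\langle\theta,S_l\rangle/\hat\nu(\theta)$ is standard Cauchy. A standard Cauchy variable $X$ satisfies $\Pr[|X|>x]\le1/x$, and $1/X$ has the same law as $X$.

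Take an Auerbach basis $\theta_1,\dots,\theta_r$ for $\hat\nu$ (Fact 2). With probability at least $7/8$, all $|\langle\theta_i,S_l\rangle|\le8r^2$. Expanding $\theta$ in this basis gives $\|S^T\theta\|_\infty\le8r^3\hat\nu(\theta)$. Since $S^T=NG^{-T}$, claim 3 follows.

Let $\phi_l$ be the $l$-th row of $S^{-1}$. Choose a vector $\omega_l$ orthogonal to the columns other than $S_l$, depending only on those columns, with $\hat\nu(\omega_l)=1$. Then $\phi_l=\omega_l/\langle\omega_l,S_l\rangle$. With probability at least $7/8$, all $\hat\nu(\phi_l)\le8r$. In that case

$$\mathbb E\|S^{-1}b\|_1+N\sum_{i,l}|(S^{-1})_{li}|=\sum_l\nu(\phi_l)\le12r^2,$$

which gives claim 2. The total failure probability is at most $1/2$. ∎

## C Proof of Lemma 2

We first record some consequences of Lemma 1. Together with (7), it gives

$$\mathbb E\rho\lesssim N,\qquad(\mathbb E\rho^2)^{1/2}\lesssim B\le2\kappa N.\tag{8}$$

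By construction, $c_i\le2Nq_i$ and $\|u_i\|\le4rq_i$. The argument of the first $h$ in (4) equals

$$y_i-q_i\rho\big[\langle u_i/q_i,d\rangle+\langle w,\,Gb/\rho+Gd\rangle\big],$$

and $\|Gb/\rho\|\le1$. For any $R\lesssim1$ and $w,w'\in[-R,R]^r$, it follows that

$$\begin{aligned}
|\varphi_i(z;w,d)|&\lesssim1+\|d\|,\\
|\varphi_i(z;w,d)-\varphi_i(z;w,d')|&\lesssim\|d-d'\|,\\
|\varphi_i(z;w,d)-\varphi_i(z;w',d)|&\lesssim(1+\|d\|)\|w-w'\|.
\end{aligned}\tag{9}$$

The left side of the inequality in Lemma 2 is the cost $\mathbb EH(z-Va)$ of the rows $v_i=u_i+q_iG^Tw_i^*$ and the coefficients $a=b+\rho d^*$. We construct these in four stages.

**Aligning the coefficients.** Let $\mathcal U$ be the span of $U$ and let $\mathcal V$ be an optimal $r$-dimensional subspace. Let $x^*\in\mathcal V$ minimize $H(z-\cdot)$. Then

$$\mathbb E\|x^*-Ub\|_1\le\Phi^*+\Phi_0\le4N.$$

By Fact 2, $\mathcal U+\mathcal V$ has a Euclidean norm $|\cdot|$ with $|x|\le\|x\|_1\le\sqrt{2r}\,|x|$. Take principal vectors for this norm. These are orthonormal bases $(x_l)$ of $\mathcal U$ and $(x'_l)$ of $\mathcal V$ such that $x_l\perp x'_{l'}$ for $l\ne l'$, and the angle $\vartheta_l$ between $x_l$ and $x_l'$ lies in $[0,\pi/2]$.

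Let $\mathcal T$ be the linear isometry with $\mathcal Tx_l=x'_l$. For $x=\sum_l\beta_lx_l$,

$$|\mathcal Tx-x|^2=\sum_l\beta_l^2(2-2\cos\vartheta_l)\le2\sum_l\beta_l^2\sin^2\vartheta_l=2\min_{v\in\mathcal V}|x-v|^2.$$

Put $V_0=\mathcal TU$ and write $x^*=V_0a_0$. By (2),

$$\|a_0-b\|\le\sqrt{2r}\,|U(a_0-b)|=\sqrt{2r}\,|x^*-\mathcal TUb|\le\sqrt{2r}\,(1+\sqrt2)\|x^*-Ub\|_1.$$

Thus $\mathbb E\|a_0-b\|\lesssim N$.

**Making the coefficients nondegenerate.** Obtain $a_1$ by adding an independent isotropic Gaussian vector to $a_0$. Choose its variance positive but so small that $\mathbb E\|a_1-a_0\|\le N$ and $\mathbb EH(z-V_0a_1)\le\Phi^*+N/k$.

Now $\theta\mapsto\mathbb E|\langle\theta,a_1\rangle|$ is a norm. By Fact 2 there is a symmetric $Q\succ0$ with

$$\|Q\theta\|\le\mathbb E|\langle\theta,a_1\rangle|\le\sqrt r\,\|Q\theta\|.$$

Set $a=(I+NQ^{-1})a_1$ and $V=V_0(I+NQ^{-1})^{-1}$. The product $Va=V_0a_1$ is unchanged. Applying the upper bound to the columns of $Q^{-1}$ gives $\mathbb E\|a-a_1\|\le r^{3/2}N$. The lower bound gives

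$$\mathbb E|\langle\theta,a\rangle|\ge\|(Q+NI)\theta\|\ge N\|\theta\|.$$

Consequently,

$$\mathbb E\|a-b\|\lesssim N,\qquad \nu(\theta)\le\mathbb E|\langle\theta,a\rangle|+O_r(N\|\theta\|)\lesssim\mathbb E|\langle\theta,a\rangle|.\tag{10}$$

**Bounding the labels.** Write $\bar c_i=\mathbb Eh(y_i)$. The old row $u_i$, used with the new coefficients, has cost

$$o_i:=\mathbb Eh(z_i-\langle u_i,a\rangle)\le\bar c_i+\|u_i\|\,\mathbb E\|a-b\|\lesssim\bar c_i+Nq_i.$$

Replace $v_i$ by $u_i$ in either of two cases.

- If the cost of $v_i$ exceeds $o_i$, the replacement lowers the total cost.
- If $\bar c_i>4Nq_i$, then $c_i<\bar c_i/2$, so $o_i\lesssim\bar c_i\le2|\bar c_i-c_i|$. By Lemma 1, these replacements add at most $O_r(N/k)$ in total.

Every remaining row satisfies $\mathbb E|\langle v_i-u_i,a\rangle|\le2o_i\lesssim Nq_i$, because $h(x)\ge|x|$. Define $w_i=G^{-T}(v_i-u_i)/q_i$ for all $i$. By (10) and claim 3 of Lemma 1, $\|w_i\|\lesssim1$.

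The three stages so far do not involve $R$. We fix $R$ to be an integer of the form $Cr^C$ exceeding this bound.

**Truncating and rounding.** Let $d^*=(a-b)/\rho$ if $\|a-b\|\le k\rho$, and $d^*=0$ otherwise. Then $\mathbb E[\rho\|d^*\|]\lesssim N$ by (10). On the truncated event, (9) bounds the new cost of the sample by

$$H(y)+O_r(\rho)\lesssim\rho\le\|a-b\|/k.$$

Truncation therefore adds at most $O_r(N/k)$ in expectation.

Finally, round each $w_i$ to a nearest $w_i^*\in\mathcal W$. By (8) and (9), this adds at most $O_r(\mathbb E[\rho(1+\|d^*\|)]/k)=O_r(N/k)$. ∎

## D Proof of Lemma 3

The labels $w_i^*$ do not depend on Step 2. Let $g^*$ be their restriction to the sampled rows. Fix $z$ and put

$$F(d)=\sum_iq_i\varphi_i(z;w_i^*,d),\qquad\hat F(d)=\frac1m\sum_l\varphi_{i_l}(z;w^*_{i_l},d).$$

By (9), the summands of $\hat F(d)$ are bounded by $\Lambda(1+\|d\|)$ for some $\Lambda\lesssim1$. Take a $1/k$-net of the ball $\|d\|\le k$ with at most $(3k^2)^r$ points. By Hoeffding's inequality, $|\hat F(d)-F(d)|\le(1+\|d\|)/k$ on the whole net, except with probability

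$$2(3k^2)^r\exp\big(-m/(2\Lambda^2k^2)\big).$$

Fix $K\ge4(r+1)\Lambda^2$, so that this probability is at most $k^{-2}$.

Outside the exceptional event, (9) gives $|\hat F(d)-F(d)|\le\|d\|/k+O_r(1/k)$ on the whole ball. Write $\hat d=d_{g^*}(z)$. By (5), for every $d$ in the ball,

$$F(\hat d)\le\hat F(\hat d)+\frac{\|\hat d\|}k+O_r(1/k)\le\hat F(d)+\frac{\|d\|}k+O_r(1/k)\le F(d)+\frac{2\|d\|}k+O_r(1/k).$$

On the exceptional event, $F(\hat d)-F(d)\lesssim k$. Averaging over the sampled rows therefore gives

$$\mathbb EF(\hat d)\le F(d)+O_r\big((1+\|d\|)/k\big).$$

Take $d=d^*$, multiply by $\rho$, and average over $(z,d^*)$. Each $w_i^*$ is admissible in the definition of $\psi_i(g^*)$. Lemma 2 and (8) thus give $\mathbb E\Psi(g^*)\le\Phi^*+O_r(N/k)$. ∎

## E Proof of Lemma 4

Fix a row $i$. Consider the functions $F(z)=\varphi_i(z;w,d_g(z))$, indexed by pairs $(w,g)$. They are bounded by $O_r(k)$. There are at most $|\mathcal W|^{m+1}$ of them, and the logarithm of this number is $O_r(k^2\log^2(2k))$.

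Given the batch, the variables $\bar\rho F(\tilde z_s)$ are independent, and their mean is the batch average of $\rho F$. Apply Fact 3(a) first to the reservoirs, conditionally on the batch, and then to the batch. With (8) we obtain

$$\mathbb E\max_g|\hat\psi_i(g)-\psi_i(g)|\lesssim k^2\log(2k)\Big(\frac N{\sqrt M}+\frac{\kappa N}{\sqrt n}\Big)\lesssim\frac Nk.$$

The last step uses the definition of $M$ and the bound $\sqrt n\ge k^4\kappa$ from (6). The test rows are independent of the batch and of the reservoir choices. The same bound therefore holds for the average over the test rows.

Since $|\psi_i(g)|\lesssim kN$, a third application of Fact 3(a) gives

$$\mathbb E\max_g\Big|\frac1M\sum_l\psi_{i'_l}(g)-\sum_iq_i\psi_i(g)\Big|\lesssim\frac{k^2\log(2k)\,N}{\sqrt M}\lesssim\frac Nk.$$

Thus $\frac1M\sum_l\hat\psi_{i'_l}(g)$ approximates $\Psi(g)-\Phi_0$ uniformly in $g$, with expected error $O_r(N/k)$. Its minimizer loses at most twice that error. ∎

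## F Proof of Lemma 5

Condition on an outcome of Step 1 satisfying Lemma 1, and fix the sampled rows and a guess $g$. For each $i$, Step 4 is projected stochastic gradient descent on the convex function

$$w\mapsto\mathbb E[\rho\,\varphi_i(z;w,d_g(z))].$$

The stochastic gradients have norm at most $\|Ga\|\lesssim k\rho$. By Fact 4 and (8), the expected suboptimality of $\bar w_i$ is

$$\lesssim\frac{N(1+k^2\kappa^2)}{\sqrt n}\lesssim\frac Nk,$$

using $\sqrt n\ge k^3\kappa^2$ from (6). Sum over $i$ with weights $q_i$. Optimizing the coefficients for $L'$ can only reduce its cost, so

$$\mathbb E\Phi(L')\le\Psi(g)+O_r(N/k).$$

In a screened epoch, Lemmas 3 and 4 now give $\mathbb E[\Phi(L')-\Phi^*]\lesssim\Phi_0/k$. The variable inside is nonnegative. For a suitable $A_0$, Markov's inequality gives the claimed event with conditional probability at least $1/2$.

By Lemma 3, the same holds if Step 4 is run with a minimizer of $\Psi$. Whatever the sampled rows, a blind epoch selects that minimizer with probability at least $|\mathcal W|^{-m}$, independently of the samples in Step 4.

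Multiplying by the probability $1/2$ from Lemma 1 completes the proof. ∎

## G Proof of Theorem 1

Take $k=\lceil8A_0/\varepsilon\rceil$, and in case (b) let $k_0=k$. Let $U_j$ be the basis at the start of epoch $j$, and let $L'_j$ be that epoch's candidate. Call the epoch *successful* if $\Phi(L'_j)\le\Phi^*+\frac\varepsilon8\Phi(U_j)$.

Once (6) holds, Lemma 5 bounds the probability of success, conditional on the past, from below by

$$\tau=\tfrac18\,2^{-k}|\mathcal W|^{-m}\ \text{ in case (a)},\qquad\tau=\tfrac18\ \text{ in case (b)}.$$

In case (a), $\log(1/\tau)\lesssim\varepsilon^{-2}\log^2(2/\varepsilon)$.

Let $\zeta_j$ be the sum of the two absolute estimation errors in Step 5. The losses lie between $0$ and $H(z)$, so $\mathbb E\zeta_j\le2B/j^2$. Also,

$$\Phi(U_{j+1})\le\min\{\Phi(U_j),\Phi(L'_j)\}+\zeta_j.$$

Put $\Delta_j=(\Phi(U_j)-(1+\varepsilon/4)\Phi^*)_+\le B$. We always have $\Delta_{j+1}\le\Delta_j+\zeta_j$. Since $\Phi(U_j)\le\Delta_j+\frac54\Phi^*$, a success gives $\Delta_{j+1}\le\Delta_j/2+\zeta_j$. Set

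$$J=\big\lceil\max\{13rk^2\kappa,\ 12\kappa/(\tau\varepsilon\delta)\}\big\rceil.$$

For $j\ge J$ we have $\mathbb E\Delta_{j+1}\le(1-\tau/2)\mathbb E\Delta_j+2B/j^2$. Use this recursion from $J$ to $2J$, and the pathwise bound afterwards:

$$\mathbb E\sup_{j\ge2J}\Delta_j\le Be^{-\tau J/2}+\sum_{j\ge J}\frac{2B}{j^2}\le\frac{6B}{\tau J}\le\frac{\varepsilon\delta\Phi^*}2.$$

By Markov's inequality, with probability at least $1-\delta$ every $U_j$ with $j\ge2J$ is $\varepsilon$-optimal. Epoch $2J$ starts after fewer than $(2J)^5$ samples, because epoch $j$ reads at most $4j^4$. This gives both values of $T$. The bound on $f$ follows from (3), and the memory was counted in Section 4.

For the almost sure rate, apply (a) along $t_l=2^l$ with

$$\delta_l=t_l^{-1/20},\qquad\varepsilon_l=\frac{\sqrt{2A}\,\log\log t_l}{\sqrt{\log t_l}}.$$

For large $l$, the corresponding $T$ is at most $\kappa^5t_l^{3/4}\le t_l$. Since $\sum_l\delta_l<\infty$, the Borel–Cantelli lemma gives the rate. In particular $\Phi(L_t)\to\Phi^*$, and continuity and compactness give the convergence of the spans. ∎

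## H Proof of Theorem 2

Let $\xi$ be uniform on $\{\pm1\}^D$ and let $X=\sum_i\xi_i$. For $u\in\mathbb R^D$ and $v\in\{\pm1\}^D$, put

$$\Gamma_u(\xi)=D-\min_{a\in\mathbb R}\|\xi-au\|_1\in[0,D],\qquad\chi_v(\xi)=\cos\big(\tfrac\pi4\langle v,\xi\rangle\big).$$

For a sign vector $v$ the minimum is attained at $a=1$ or $a=-1$, so $\Gamma_v=|\langle v,\xi\rangle|$.

We first show that sign vectors are optimal under the uniform distribution. We then show that a periodic reweighting favors the hidden sign vector by an inverse polynomial amount.

**Lemma 6.** *For every $u\in\mathbb R^D$, $\mathbb E\Gamma_u\le\mathbb E|X|$.*

*Proof.* By symmetry assume $u\ge0$. For $a>0$ define

$$I_a=\{i:au_i>1\},\qquad P_a=\sum_{i\notin I_a}u_i\xi_i,\qquad Q_a=\sum_{i\in I_a}\xi_i.$$

The two functions $a\mapsto D-\|\xi\mp au\|_1$ vanish at $0$ and have derivatives $\pm P_a-\sum_{i\in I_a}u_i$ almost everywhere. Since $a\sum_{i\in I_a}u_i\ge|Q_a|$,

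$$\Gamma_u\le\int_0^\infty\Big(|P_a|-\sum_{i\in I_a}u_i\Big)_+da\le\int_0^\infty|P_a|\,\mathbf 1\{a|P_a|>|Q_a|\}\,da.$$

Consider the continuous piecewise linear function $F(a)=\mathbb E|\sum_i\min(au_i,1)\xi_i|$. The variables $P_a,Q_a$ are independent and symmetric, so

$$F(a)=\mathbb E|aP_a+Q_a|=\mathbb E\max(a|P_a|,|Q_a|).$$

Almost everywhere, $F'(a)$ is therefore the expectation of the last integrand. Hence

$$\mathbb E\Gamma_u\le F(\infty)=\mathbb E\Big|\sum_{i:u_i>0}\xi_i\Big|\le\mathbb E|X|,$$

where the last step is Jensen's inequality. ∎

**Lemma 7.** *For all sufficiently large even $D$, $\mathbb E[\chi_v\Gamma_v]\le-1/(16\sqrt D)$.*

*Proof.* For an integer $s$, the Fejér identity reads $|s|=\frac1\pi\int_0^\pi\frac{1-\cos s\theta}{1-\cos\theta}\,d\theta$. With $\phi(\theta)=\mathbb E\cos(\theta X)=\cos^D\theta\ge0$, it gives

$$\mathbb E[\chi_v\Gamma_v]=\frac1\pi\int_0^\pi\frac{\phi(\frac\pi4)-\frac12\phi(\frac\pi4+\theta)-\frac12\phi(\frac\pi4-\theta)}{1-\cos\theta}\,d\theta.$$

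For $D\ge8$, $\phi$ is convex on $[\pi/8,3\pi/8]$, so the integrand is nonpositive for $\theta\le\pi/8$. For $\theta\ge\pi/8$, the integrand is at most $14\cdot2^{-D/2}-\frac14\phi(\frac\pi4-\theta)$.

On $|x|\le D^{-1/2}$ we have $\phi(x)\ge1-Dx^2/2\ge1/2$. The expectation is thus at most $14\cdot2^{-D/2}-1/(4\pi\sqrt D)$, which proves the claim. ∎

**The distributions.** Identify $\mathbb R^D$ with the first $D$ coordinates of $\mathbb R^p$. Let $e_1,\dots,e_{r-1}$ be the unit vectors of the next $r-1$ coordinates, and put $\sigma=rpD\lambda_2$.

To draw a sample from $\mathcal P_v$, choose $l$ uniformly from $\{0,\dots,r-1\}$.

- If $l\ge1$, output $3D\sigma e_l$.
- If $l=0$, draw $\xi$. Output $\sigma\xi$ with probability $(1-\chi_v(\xi))/2$, and output $0$ otherwise.

For a subspace $\mathcal S$ of dimension at most $r$, define, with distances in $\ell_1$,

$$\Theta(\mathcal S)=\frac r\sigma\,\mathbb E\operatorname{dist}(z,\mathcal S)=\frac12\mathbb E[(1-\chi_v)\operatorname{dist}(\xi,\mathcal S)]+3D\sum_{l=1}^{r-1}\operatorname{dist}(e_l,\mathcal S).$$

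The bounds on $h$ imply

$$0\le\frac r\sigma\Phi(\mathcal S)-\Theta(\mathcal S)\le\frac1{2D}.\tag{11}$$

**Reduction to a line.** Suppose $\Theta(\mathcal S)<3D$. Then there are $s_l\in\mathcal S$ with $\|s_l-e_l\|_1<1$. Their restrictions to the $r-1$ extra coordinates are linearly independent. So $\mathcal S=\mathcal S_0\oplus\operatorname{span}(s_1,\dots,s_{r-1})$, where $\mathcal S_0$ consists of the vectors of $\mathcal S$ vanishing on those coordinates, and $\dim\mathcal S_0\le1$.

For $x_0\in\mathcal S_0$ and any coefficients $\beta_l$,

$$\Big\|\xi-x_0-\sum_l\beta_ls_l\Big\|_1\ge\Big\|\xi-x_0-\sum_l\beta_le_l\Big\|_1-\sum_l|\beta_l|=\|\xi-x_0\|_1.$$

Let $u$ consist of the first $D$ coordinates of a vector spanning $\mathcal S_0$. It can be chosen from $\mathcal S$ alone, without knowing $v$. We have shown

$$\Theta(\mathcal S)\ge\tfrac12\mathbb E[(1-\chi_v)(D-\Gamma_u)].\tag{12}$$

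By Lemma 6, the right side is at least $\frac D2(1-2^{-D/2})-\sqrt D\ge D/3$ for large $D$. Thus every subspace of dimension at most $r$ has $\Theta\ge D/3$, and $\Phi^*\ge\sigma D/(3r)$. Since $B\le3r\sigma D$, we get $\kappa\le9r^2$.

**A near-optimal subspace gives a short list for $v$.** The subspace $\mathcal S_v=\operatorname{span}(v,e_1,\dots,e_{r-1})$ satisfies

$$\Theta(\mathcal S_v)=\tfrac12\mathbb E[(1-\chi_v)(D-\Gamma_v)]\le D.$$

Let $\alpha\le1/128$ and suppose $\mathcal S$ is $\alpha D^{-3/2}$-optimal. By (11),

$$\Theta(\mathcal S)\le\Theta(\mathcal S_v)+\alpha D^{-1/2}+D^{-1}<3D.$$

Now (12) gives $\mathbb E[(1-\chi_v)(\Gamma_v-\Gamma_u)]\le2\alpha D^{-1/2}+2D^{-1}$. By Lemmas 6 and 7, for large $D$,

$$\mathbb E[\chi_v\Gamma_u]\le-\frac1{32\sqrt D}.\tag{13}$$

The functions $\exp(\mathrm i\pi\langle v,\xi\rangle/4)$, indexed by $v\in\{\pm1\}^D$, are orthonormal, because their inner products are $\prod_i\cos(\pi(v_i-v'_i)/4)$. Their real parts are the $\chi_v$. Bessel's inequality gives

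$$\sum_v(\mathbb E[\chi_v\Gamma_u])^2\le\mathbb E\Gamma_u^2\le D^2.$$

For a given $u$, at most $1024D^3$ sign vectors therefore satisfy (13).

**Learning a parity.** Let $x$ be uniform on $\{0,1\}^D$ and put $v_i=1-2x_i$. Given a parity sample $(a,\langle a,x\rangle\bmod2)$, put $\xi_i=1-2a_i$. Writing $|\cdot|$ for Hamming weight,

$$\langle v,\xi\rangle=D-2|x|-2|a|+4\langle a,x\rangle.$$

The parity sample and the residue $|x|\bmod4$ thus determine $\langle v,\xi\rangle\bmod8$, and hence $\chi_v(\xi)$.

Guess this residue uniformly, once, and use it to convert each parity sample into an input for the given algorithm. The guess is correct with probability $1/4$, independently of $x$. When it is correct, the inputs are independent samples from $\mathcal P_v$.

From the span of the output compute $u$, and return a uniformly random sign vector satisfying (13). Return an arbitrary one if $u$ is undefined or the list is empty.

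Let $\bar s$ be the probability that the algorithm's output is $\alpha D^{-3/2}$-optimal, averaged over $v$. Our procedure recovers $x$ with probability at least $\bar s/(4096D^3)$. By averaging, we may fix all its random choices, including the guessed residue, without lowering its success probability. The result is a branching program with at most $D^2/25$ bits of memory.

Take $\alpha\le\alpha_0/2$, with $\alpha_0$ from Fact 5. Then $\bar s=O(D^32^{-\alpha_0D})\le2^{-\alpha D}$ for large $D$. Some $\mathcal P_v$ has success probability at most this average. ∎

## I Technical Lemmas

**Fact 1** (Lewis bases [19]). Every $r$-dimensional subspace of $\mathbb R^p$ has a basis $U$ with $\sum_{u_i\ne0}u_iu_i^T/\|u_i\|=I$. Its Lewis weights $\|u_i\|$ can be approximated within any fixed factor greater than one by $O(\log\log(p+2))$ leverage-score computations.

For this basis, $\sum_i\|u_i\|=r$ and $\|\theta\|^2\le\|\theta\|\|U\theta\|_1$. Sufficiently accurate approximate weights give (2) after rescaling. Each leverage-score computation takes $O(pr^2)$ operations and $O(pr)$ memory.

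**Fact 2** (John and Auerbach [25]). Let $\nu$ be a norm on an $s$-dimensional real space. There is a Euclidean norm with $|x|\le\nu(x)\le\sqrt s\,|x|$. There is also a basis of $\nu$-unit vectors in which every coordinate of any $x$ has absolute value at most $\nu(x)$.

**Fact 3** (Symmetrization, finite maxima and contraction [26]). Let $X_1,\dots,X_n$ be independent copies of $X$.

(a) If $\mathcal F$ is finite and $|F|\le F_0$ for all $F\in\mathcal F$, then
$$\mathbb E\max_{F\in\mathcal F}\Big|\frac1n\sum_sF(X_s)-\mathbb EF(X)\Big|\le3\sqrt{\frac{\mathbb E[F_0(X)^2]\log(2|\mathcal F|)}n}.$$

(b) If $X$ is a random vector, then
$$\mathbb E\sup_{\|\theta\|\le1}\Big|\frac1n\sum_s|\langle\theta,X_s\rangle|-\mathbb E|\langle\theta,X\rangle|\Big|\le4\sqrt{\frac{\mathbb E\|X\|^2}{n}}.$$

**Fact 4** (Averaged stochastic gradient descent [27]). Consider a convex function on a compact convex set that contains $0$ and lies in the ball of radius $R_0$ about $0$. Run $n$ projected steps of size $\eta$ from $0$, with unbiased stochastic gradients whose second moment is at most $\sigma_0^2$. The average of the points at which gradients were evaluated has expected suboptimality at most $R_0^2/(2\eta n)+\eta\sigma_0^2/2$.

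**Fact 5** (Raz [22, Theorem 1], with $c=1/25$). There is $\alpha_0>0$ with the following property. Let $x$ be uniform on $\{0,1\}^D$. Suppose a branching program has at most $D^2/25$ bits of memory and reads at most $2^{\alpha_0D}$ samples $(a,\langle a,x\rangle\bmod2)$, with independent uniform $a\in\{0,1\}^D$. Then it outputs $x$ with probability $O(2^{-\alpha_0D})$.
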